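# CONVERGENCE RATES OF SIEVE ESTIMATES BY MONOTONE CHAINING

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short and self-contained proof of the rate theorems of Shen and Wong (1994), for bounded and unbounded criteria and for every entropy index. The proof uses neither their iterative improvement of rates nor the adaptive truncation behind the standard bracketing inequalities. Its basis is that a decreasing chain of upper brackets has nonpositive links, and that averages of a nonpositive square-integrable variable have a Gaussian upper tail. Examples show that the printed theorems fail in certain ranges of the exponents; in those ranges we prove corrected statements.

*Key words and phrases.* Bracketing entropy, chaining, convergence rate, method of sieves.

## 1. Introduction

In this paper, we derive the convergence rate of sieve estimates from the inequality $e^x\le 1+x+x^2$, $x\le1$, and union bounds.

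Let $Y_1,\dots,Y_n$ be independent with common law $P$ and empirical measure $\mathbb P_n$. We write $Pf=\int f\,dP$ and $\|f\|=(Pf^2)^{1/2}$. The target $\theta_0$ lies in a space $\Theta$ with pseudodistance $\rho$. Given a criterion $l(\theta,y)$, put $L_n(\theta)=\mathbb P_n l(\theta,\cdot)$. A sieve [Grenander (1981)] is a sequence of sets $\Theta_n\subset\Theta$ containing approximations $\pi_n\theta_0$ of $\theta_0$. A sieve estimate is any $\hat\theta_n\in\Theta_n$ with

$$L_n(\hat\theta_n)\ge\sup_{\theta\in\Theta_n}L_n(\theta)-\eta_n. \tag{1.1}$$

We assume throughout that $\eta_n$ and the approximation errors

$$\rho_n=\rho(\pi_n\theta_0,\theta_0),\qquad K_n=\big|P\big(l(\theta_0,\cdot)-l(\pi_n\theta_0,\cdot)\big)\big|$$

tend to zero.

Shen and Wong (1994), hereafter SW, bound $\rho(\hat\theta_n,\theta_0)$ by proving a deviation inequality under bracketing entropy and applying it recursively to improve a preliminary rate. It is well known that such a recursion can be replaced by a union bound over shells, called peeling; see Birgé and Massart (1993), van der Vaart and Wellner [(1996), Section 3.4] and van de Geer (2000). Kuchibhotla and Patra (2022) combine peeling with truncation to treat heavy-tailed regression.

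Peeling leaves the main difficulty inside the bracketing inequality. The proofs of that inequality known to us use the adaptive truncation of Bass (1985) and Ossiander (1987). These include the proofs in SW, in the two books just cited, and in Pollard (2002), Massart (2007) and van de Geer and Lederer (2013). One chooses a threshold for each level of the chain and stops the chain, separately at each sample point, when a bracket exceeds its threshold. One then applies Bernstein's inequality to the surviving links, bounds a remainder at every level, and tunes the thresholds to balance the two.

We show that this construction can be omitted. Only upper deviations matter, so a function may be approached from above by a decreasing sequence of brackets. Every link after the first is then nonpositive. Averages of a nonpositive variable have a Gaussian upper tail governed by the second moment alone, however large its values may be. Ordinary chaining therefore suffices.

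The ingredients are not new. The scalar inequality is classical [Bennett (1962), Maurer (2003)]. Decreasing brackets occur in the earlier proofs, and SW use the sign of one link, although they retain the truncation. Our summation of entropies follows van de Geer and Lederer (2013), and the cutoff of the criterion by a local envelope is taken from SW. What we have not found in the literature is the observation that the sign of the links makes adaptive truncation unnecessary. We also replace the recursive calculation of exponents by a check at two radii.

The printed statements of SW cannot be proved without change. Some logarithmic factors are too small, a moment assumption is missing when the entropy index exceeds 2, and some of the permitted truncation exponents allow inconsistency. Remarks 1–4 give the exact comparison, including the residual exponents that we leave undecided.

Section 2 states the results, Section 3 contains the counterexamples, and Section 4 gives the proofs. Section 4 does not depend on Section 3.

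## 2. Main results

The conditions involve exponents $\alpha,\beta>0$, $0\le r_0<\frac12$, and an entropy index $r$, which is positive or equal to $0^+$. In an entropy bound, $x^{0^+}$ means $\log x$; elsewhere $0^+$ counts as $0$. The constants $A_i$ are positive and do not depend on $n$. Put $N=n^{1-2r_0}$, $\gamma=\min(\alpha,\beta)$ and

$$q=\begin{cases}4\alpha-\gamma(2-r),& r<2,\\ 2\alpha r,& r\ge2,\end{cases}\qquad \tau=\frac{1-2r_0}{q},\qquad \varepsilon_n=\Big(\frac{\Lambda_n}{N}\Big)^{1/q}. \tag{2.1}$$

Here $\Lambda_n=\log n$ if $r=0^+$ and $r_2<\gamma$, $\Lambda_n=\log^2 n$ if $r=2$, and $\Lambda_n=1$ otherwise. The exponent $r_2$ is introduced in Condition C3′ and is zero in Section 2.1. Finally, let

$$e_n=\max\big(\varepsilon_n,\ \rho_n,\ K_n^{1/(2\alpha)},\ \eta_n^{1/(2\alpha)}\big). \tag{2.2}$$

Conditions that SW impose at all small radii are imposed here at radii up to 1. This amounts to multiplying $\rho$ by a constant.

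### 2.1. Bounded criterion function

Write $\Delta_\theta=l(\theta_0,\cdot)-l(\theta,\cdot)$ and $T_\theta=l(\theta,\cdot)-l(\pi_n\theta_0,\cdot)$. In Conditions C1, C2 and C2′, $\theta\in\Theta_n$ and $0<\delta\le1$ are arbitrary.

**Condition C1.** If $\rho(\theta,\theta_0)\ge\delta$, then $P\Delta_\theta\ge2A_1\delta^{2\alpha}$.

**Condition C2.** If $\rho(\theta,\theta_0)\le\delta$, then $\operatorname{Var}\Delta_\theta\le A_2\delta^{2\beta}$.

**Condition C3.** For all small $u>0$, the class $\{T_\theta:\theta\in\Theta_n\}$ is covered by at most $\exp\{A_3n^{2r_0}(1/u)^r\}$ balls of radius $u$ in the supremum norm.

**Theorem 1.** *Let $|\Delta_\theta|$ be bounded, uniformly in $\theta\in\Theta_n$ and $n$. Assume Conditions C1 and C3, and also C2 if $r<2$. Then $\rho(\hat\theta_n,\theta_0)=O_P(e_n)$.*

**Remark 1.** The rate $\varepsilon_n$ is exactly that of Theorem 1 of SW in four of its five cases. In the fifth, $r=0^+$ and $\beta<\alpha$, they omit the logarithm, which Example 1 shows to be necessary.

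Their assumptions on $\eta_n$, in both theorems, give $\eta_n=o(\varepsilon_n^{2\alpha})$, so the last term of (2.2) drops out. The one exception is their Theorem 1 with $r=0^+$, $\beta\ge\alpha$ and $\alpha<1$. There the term must be kept, as $l(\theta,y)=-\theta^{2\alpha}$ on $[0,1]$ shows. Our proofs also allow $r_0=0^+$, that is, $\log n$ in place of $n^{2r_0}$.

### 2.2. Unbounded criterion function

A bracket of size $u$ is a set $\{f:g\le f\le w\}$, where $g,w\in L_2(P)$, $\|w-g\|\le u$, and the inequalities hold pointwise. Let $H^B(u,\mathcal F)$ be the logarithm of the least number of such brackets covering $\mathcal F$.

For $0<\delta<1$ let $\Theta_n(\delta)=\{\theta\in\Theta_n:\rho(\theta,\pi_n\theta_0)\le\delta\}$, and let $\Theta_n(1)=\Theta_n$. Thus $\delta=1$ refers to the whole sieve, to which SW also apply their conditions in the first step of their proof. Define the local envelope, assumed measurable, and the truncated class by

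$$F_\delta=\sup_{\theta\in\Theta_n(\delta)}T_\theta,\qquad \mathcal F_n^{(b,\delta)}=\{T_\theta\,1(F_\delta\le b):\theta\in\Theta_n(\delta)\}.$$

Let $r_1,r_2,s,\kappa\ge0$, and put

$$m=r_1r+\max(1-r/2,\,0),\qquad v_n(\delta)=\begin{cases}\delta^{2\beta},& r<2,\\ N\varepsilon_n^{4\alpha},& r\ge2.\end{cases}$$

**Condition C2′.** We have $P\Delta_\theta^2\le A_2n^{2\kappa}$. If $\rho(\theta,\theta_0)\le\delta$, then also $P\Delta_\theta^2\le A_2v_n(\delta)$.

**Condition C3′.** For $u>0$, $b\ge1$ and $0<\delta\le1$,

$$H^B(u,\mathcal F_n^{(b,\delta)})\le A_3n^{2r_0}\max\{(b^{r_1}\delta^{r_2}/u)^r,\,2\}.$$

**Condition C4′.** For some $A_4\ge1$, uniformly in $0<\delta\le1$,

$$P(F_\delta>A_4n^{2\kappa}\delta^s)=o(1/n).$$

Moreover, either $\kappa=0$ or both of the following hold:

$$2\kappa\max(1,m)<1-2r_0, \tag{2.3}$$

$$2\kappa-s\tau<\min(1-2r_0-2\alpha\tau,\ r_2r\tau/m). \tag{2.4}$$

The last ratio is read as $+\infty$ if $m=0$.

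**Theorem 2.** *Under Conditions C1, C2′, C3′ and C4′, $\rho(\hat\theta_n,\theta_0)=O_P(e_n)$.*

**Remark 2.** For $r\ne0^+$, the rate is exactly that of Theorem 2 of SW. For $r=0^+$ and $r_2\ge\gamma$ it is $N^{-1/q}$, which includes the parametric rate $n^{-1/2}$. For $r=0^+$ and $r_2<\gamma$, we have $(\log n)^{1/q}$ where they have $(\log n)^{1/2}$. This is at least as good when $q\ge2$, and their factor is too small when $q<2$ (Example 1). When $\beta\le\alpha$, they require $o(1/(n\log\log n))$ in Condition C4′, whereas $o(1/n)$ suffices here.

**Remark 3.** SW use the local second moment bound $A_2\delta^{2\beta}$ and a global bound $A_2n^{2\ell}$ with $\ell\le\kappa$. These imply our Condition C2′, since $v_n\to\infty$ when $r\ge2$. For $r>2$ their theorem omits the moment condition, although $\ell$ still appears in its hypotheses. Without a moment condition it is false (Example 3).

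**Remark 4.** In place of (2.3) and (2.4), SW require

$$2\kappa<\frac{s(1-2r_0)}{4\alpha-\beta(2-r)+r_1rs}\quad(r<2),\qquad 2\kappa\le\frac{1-2r_0}{r}+2\ell\quad(r\ge2), \tag{2.5}$$

with strict inequality at $r=2$. Their restriction implies ours when $\kappa=0$ and in the following two ranges, which contain the exponents of their applications.

(a) *The range $r<2$, $\beta\le\alpha$, $s\le q$.* For $r<2$ and $\beta\le\alpha$, (2.5) reads $2\kappa(q/s+r_1r)<1-2r_0$. This gives $2\kappa<s\tau$, hence (2.4). If also $s\le q$, then $q/s+r_1r\ge\max(1,m)$, which gives (2.3).

(b) *The range $r\ge2$, $\ell=r_1=0$.* Here $m=0$ and $1-2r_0-2\alpha\tau=(1-2r_0)(1-1/r)$, so both inequalities follow.

Outside these ranges, (2.5) does not always suffice. Example 2 shows that, for $r_0>0$ and $\beta\le2\alpha$, the printed theorem is false for *every* choice of exponents that strictly reverses (2.3) or (2.4). We neither prove nor refute it for the remaining exponents allowed by (2.5) but not by Condition C4′. These are cases of equality, or have $r_0=0$ or $\beta>2\alpha$.

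## 3. Examples

The examples share one construction, with $\beta\le2\alpha$. Let $I_n$ be a finite set of functions and let $d=d_n\in(0,1]$. Take

$$\Theta_n=\{0,1/n,\dots,1\}\cup I_n,\qquad\Theta=\bigcup_n\Theta_n,\qquad\theta_0=\pi_n\theta_0=0.$$

Put $l(t,\cdot)=-t^{2\alpha}$ at a grid point $t$, and $l(f,\cdot)=f$ for $f\in I_n$. Place all members of $I_n$ at the point $d$, and let $\rho$ be distance on the line. If $\mathbb P_nf>0$ for some $f\in I_n$, then every exact maximizer has $\rho(\hat\theta_n,\theta_0)=d$.

**Example 1** (The logarithmic factor). Let $r=0^+$, $r_0=0$, $\beta\le\alpha$ and $d=(n^{-1}\log n)^{1/q}$. Let $Y=(\xi_1,\xi_2,\dots)$ consist of independent symmetric signs, and take

$$I_n=\{d^\beta\xi_j-d^{2\alpha}:j\le n\}.$$

One ball of radius $u\ge d^\beta$ covers $I_n$, and for smaller $u$ we have $\log n=O(\log(1/u))$. Hence the hypotheses of both theorems of SW hold, with $\kappa=\ell=r_1=r_2=0$ and $s=\beta$.

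The $n$ events $\mathbb P_n\xi_j>(n^{-1}\log n)^{1/2}$ are independent. Each has probability $n^{-1/2+o(1)}$, by the normal approximation to binomial tails [Feller (1968), Chapter VII]. So $\rho(\hat\theta_n,\theta_0)=d$ with probability tending to one.

**Example 2** (The truncation exponent). Let $r_0>0$. Suppose that (2.5) holds and that (2.3) or (2.4) is strictly reversed. Take $t=0$ in the first case, and otherwise take $t$ slightly below $\tau$. Put

$$d=n^{-t},\quad\mu=d^{2\alpha},\quad B=n^{2\kappa}d^s,\quad R=B^{r_1}d^{r_2},\quad X=\frac B{N\mu},\quad Z=\frac{B^md^{r_2r}}{Nd^q}.$$

Then $B$ and at least one of $X,Z$ are positive powers of $n$. If $r\ge2$, then $d^q=\mu^r$. If $r<2$, then $d=1$ or $\beta>\alpha$ by Remark 4(a), so $d^q=\mu^{1+r/2}$.

There are integers $k\to\infty$, $k\le n/2$, with

$$n\mu/k=O(B),\qquad k\log n=O\Big(n^{2r_0}\max\big\{1,(R\sqrt{k/n}/\mu)^r\big\}\Big). \tag{3.1}$$

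If $X\to\infty$, take $k=\lceil n^{2r_0}/\log n\rceil$. This covers $r=0^+$, where $Z=X$. Otherwise take $k=\lceil n\mu/B\rceil$ for $r<2$ and $k=\lfloor n/2\rfloor$ for $r\ge2$. For both of these choices, $n^{2r_0}(R\sqrt{k/n}/\mu)^r$ has order $kZ$, which gives (3.1).

Let $Y$ be uniform on $[0,1]$, and cut $W=[0,2k/n]$ into $n^c$ equal cells. Let $I_n$ consist of the functions

$$(3n\mu/k)1_A-2\mu\quad(A\text{ a union of }k\text{ cells}),\qquad(B+2\mu)1_A-2\mu\quad(A\text{ one cell}).$$

For a large integer $c$, each has mean at most $-\mu$ and norm at most $3\mu$. Hence Condition C1 and the moment conditions of SW hold. The envelope $F_\delta$ vanishes unless $\delta\ge d$ and $y\in W$, in which case $B\le F_\delta(y)=O(B)$. So the probability in Condition C4′ is zero.

For Condition C3′, the grid points and the functions of the second kind are only polynomially many. The functions of the first kind occur only if $\delta\ge d$, and they coincide after truncation if $b<B$. If $b\ge B$ and $\delta\ge d$, then $b^{r_1}\delta^{r_2}\ge R$. These functions number $e^{O(k\log n)}$ and lie in one bracket of size $O(\mu\sqrt{n/k})$. Thus (3.1) gives Condition C3′, even for all $b>0$.

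With probability tending to one, $W$ contains at least $k$ observations. Some function of the first kind then has $\mathbb P_nf\ge\mu$, so $\rho(\hat\theta_n,\theta_0)=n^{-t}$ with $t<\tau$. For instance, the values $\alpha=\beta=r=1$, $r_0=1/4$, $r_1=r_2=\ell=0$, $s=4$ and $\kappa=0.3$ satisfy (2.5) and give an inconsistent estimate.

**Example 3** (No moment condition). Let $r>2$, $r_0>0$ and $d=1$, and let $Y$ be uniform on $[0,1]$. Let $I_n$ contain only $f=1-2n^2\,1_{[0,n^{-2}]}$. Conditions C1, C3′ and C4′ hold with $\kappa=s=0$. But $\mathbb P_nf=1$ with probability at least $1-1/n$, so the estimate is inconsistent.

## 4. Technical proofs

We begin with the scalar inequality. Probabilities are outer probabilities where necessary.

**Lemma 1.** *Let $v,t>0$, $Pg^2\le v$ and $g\le2v/t$. Then*

$$\Pr\{(\mathbb P_n-P)g>t\}\le e^{-nt^2/(4v)}.$$

*In particular, if $g\le0$, this holds for every $t>0$.*

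**Proof.** Put $\lambda=t/(2v)$. Since $\lambda g\le1$,

$$Pe^{\lambda g}\le1+\lambda Pg+\lambda^2v\le\exp(\lambda Pg+\lambda^2v).$$

By independence and Markov's inequality, the probability is at most $\exp\{n(\lambda^2v-\lambda t)\}=e^{-nt^2/(4v)}$. □

For $0<\mu\le\sigma$, let $\sigma_j=2^{-j}\sigma$, and let $J$ be the first index with $\sigma_J\le\mu/2$. The *entropy sum* of a class $\mathcal F$ is

$$S=\sum_{j=0}^J\sigma_j\sqrt{h_j},\qquad h_j=1+H^B(\sigma_j,\mathcal F).$$

Note that $S\ge\sigma$ and $\sigma_J>\mu/4$.

**Theorem 3** (Monotone chaining). *Suppose that $\|f\|\le\sigma$ and $f\le\sigma^2/\mu$ for every $f\in\mathcal F$, and that $S\le\sqrt n\,\mu/32$. Then*

$$\Pr\Big\{\sup_{f\in\mathcal F}(\mathbb P_n-P)f>\mu\Big\}\le e^{-x},\qquad x=\frac{n\mu^2}{1024\,\sigma^2}.$$

**Proof.** For each $j\le J$, fix a minimal cover by brackets of size $\sigma_j$. Given $f\in\mathcal F$, let $w_j$ be the upper end of a bracket containing $f$ in the $j$th cover, and set

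$$u_j=\min(\sigma^2/\mu,\,w_0,\dots,w_j),\qquad g_0=u_0,\qquad g_j=u_j-u_{j-1}\quad(j\ge1).$$

Then $f\le u_J\le\dots\le u_0$ and $\|u_j-f\|\le\sigma_j$. Consequently

$$\|g_j\|\le2\sigma_j\quad(j\ge0),\qquad g_0\le\sigma^2/\mu,\qquad g_j\le0\quad(j\ge1).$$

The link $g_j$ is determined by $w_0,\dots,w_j$. As $f$ varies, it therefore ranges over at most $\exp(h_0+\dots+h_j-j-1)$ functions.

Put $t_j=4\sigma_j\{(x+h_0+\dots+h_j)/n\}^{1/2}$. Since the square root is subadditive and $\sum_{j\ge i}\sigma_j\le2\sigma_i$,

$$\sum_{j=0}^Jt_j\le\frac8{\sqrt n}\,(\sigma\sqrt x+S)\le\frac\mu2.$$

Lemma 1 applies to $g_j$ with $v=4\sigma_j^2$ and $t=t_j$: for $j=0$ because $t_0\le\mu$, and for $j\ge1$ because $g_j\le0$. Hence, outside an event of probability at most $\sum_{j\ge0}e^{-x-j-1}\le e^{-x}$, every link satisfies $(\mathbb P_n-P)g_j\le t_j$. In that case, since $f\le u_J=\sum_jg_j$,

$$(\mathbb P_n-P)f\le(\mathbb P_n-P)u_J+P(u_J-f)\le\sum_{j=0}^Jt_j+\sigma_J\le\mu$$

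for every $f\in\mathcal F$. □

**Proof of Theorem 2.** Throughout, $n$ is large and $\varepsilon_n\le\delta\le1$. The constants in $\lesssim$ depend on neither $n$ nor $\delta$. Note that $n^{-\tau}\le\varepsilon_n=n^{-\tau+o(1)}$.

*Step 1: one exceptional set.* If $\kappa=0$, we may and do take $s=0$. Fix an integer $M$ so large that $\kappa'=\kappa+s\tau/(2M)$ still satisfies the restrictions on $\kappa$ in Condition C4′. Let $E_n$ be the union of the sets $\{F_a>A_4n^{2\kappa}a^s\}$ over the $M$ radii $a=\varepsilon_n^{i/M}$, $0\le i<M$. Then $P(E_n)=o(1/n)$.

For each $\delta$, one of these radii satisfies $\delta\le a\le n^{\tau/M}\delta$. Since $F_\delta\le F_a$,

$$F_\delta\le b:=\max(1,A_4n^{2\kappa'}\delta^s)\qquad\text{outside }E_n. \tag{4.1}$$

*Step 2: the entropy sum.* Put

$$\mu=\tfrac12A_1(\delta/4)^{2\alpha},\qquad\sigma^2=\max(1,A_1^2,4A_2)\,\big(b\delta^{2\alpha}+v_n(\delta)\big),\qquad R=b^{r_1}\delta^{r_2}.$$

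Then $\mu\le\sigma$ and $b\le\sigma^2/\mu$. If $r<2$, also $\delta^{2\gamma}\le\sigma^2\lesssim b\delta^{2\gamma}$.

Let $S$ be the entropy sum of $\mathcal F_n^{(b,\delta)}$. Condition C3′ gives $S^2\lesssim n^{2r_0}(\sigma^2+U)$, where

$$U=\begin{cases}\sigma^2(\Lambda_n+\log b),& r=0^+,\\ R^r\sigma^{2-r},&0<r<2,\\ R^2\log^2n,& r=2,\\ R^r\mu^{2-r},& r>2.\end{cases}$$

The first line uses $\log(R/\sigma_j)\le j+r_1\log b+(\gamma-r_2)\log(1/\delta)$. The others come from the geometric sum $\sum_{j\le J}\sigma_j^{1-r/2}$, in which $J\lesssim\log n$.

In each case $U\lesssim b^m\delta^{r_2r}\Lambda_n\delta^{4\alpha-q}$, apart from a factor $1+\log b$ when $r=0^+$. We absorb that factor by raising $m$ slightly above 1, which preserves the restrictions in Condition C4′. Therefore

$$\frac{S^2}{n\mu^2}\lesssim\frac b{N\delta^{2\alpha}}+\frac{v_n(\delta)}{N\delta^{4\alpha}}+b^m\delta^{r_2r}\Big(\frac{\varepsilon_n}\delta\Big)^q. \tag{4.2}$$

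We check the three terms at the two ends of $[\varepsilon_n,1]$.

- At $\delta=\varepsilon_n$, each is $O(1)$. For the first and third, this follows from (2.4), or from $\kappa=0$, together with $1\le N\varepsilon_n^{2\alpha}=n^{1-2r_0-2\alpha\tau+o(1)}$. The second equals 1 if $r\ge2$. It is at most 1 if $r<2$, because $4\alpha-2\beta\le q$.
- At $\delta=1$, each is bounded by a negative power of $n$, by (2.3). So each is $O(\varepsilon_n^\zeta)$ for some fixed $\zeta>0$.

For fixed $n$, each term is a multiple of a power of $\delta$, or the larger of two such functions. After multiplication by $(\delta/\varepsilon_n)^\zeta$, it therefore attains its maximum at an endpoint. This proves

$$\frac{S^2}{n\mu^2}\lesssim\Big(\frac{\varepsilon_n}\delta\Big)^\zeta,\qquad\varepsilon_n\le\delta\le1. \tag{4.3}$$

*Step 3: peeling.* Define the shells $C_1=\{\theta\in\Theta_n:\rho(\theta,\theta_0)>1/4\}$ and

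$$C_\delta=\{\theta\in\Theta_n:\delta/4<\rho(\theta,\theta_0)\le\delta/2\},\qquad\delta=\tfrac12,\tfrac14,\dots.$$

Let $D$ be a large constant, and consider a shell with $\delta>De_n$. By (2.2) and (4.3),

$$\rho_n\le\delta/2,\qquad K_n+\eta_n\le\mu,\qquad\sigma\le S\le\sqrt n\,\mu/32.$$

The first inequality gives $C_\delta\subset\Theta_n(\delta)$. For $\theta\in C_\delta$, Condition C2′ bounds $\|T_\theta\|^2$ by $4A_2v_n(\delta)$ if $\delta<1$, and by $4A_2n^{2\kappa}$ if $\delta=1$. In both cases $\|T_\theta\|\le\sigma$. Thus Theorem 3 applies to the functions

$$f_\theta=T_\theta\,1(F_\delta\le b),\qquad\theta\in C_\delta.$$

Condition C1 gives $PT_\theta\le K_n-4\mu$. By (4.1) and the Cauchy–Schwarz inequality,

$$|Pf_\theta-PT_\theta|\le\sigma P(E_n)^{1/2}\le\sigma/\sqrt n\le\mu.$$

Suppose that $\theta=\hat\theta_n$ lies in $C_\delta$ and that no observation falls in $E_n$. Then $\mathbb P_nf_\theta=\mathbb P_nT_\theta\ge-\eta_n$ by (1.1), and so

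$$(\mathbb P_n-P)f_\theta\ge3\mu-K_n-\eta_n>\mu.$$

By Theorem 3, (4.3) and $\sigma\le S$, this event has probability at most $\exp\{-c(\delta/\varepsilon_n)^\zeta\}$, where $c>0$ does not depend on $n$, $\delta$ or $D$.

Once $De_n<1$, any $\theta\in\Theta_n$ with $\rho(\theta,\theta_0)>De_n$ lies in a shell with $\delta>De_n$. Summing over these shells gives

$$\Pr\{\rho(\hat\theta_n,\theta_0)>De_n\}\le nP(E_n)+\sum_{k\ge0}\exp\{-c(2^kD)^\zeta\}. \tag{4.4}$$

Let $n\to\infty$ and then $D\to\infty$. □

**Proof of Theorem 1.** We use the same argument with centering in place of truncation. Take $\kappa=s=r_1=r_2=0$, $E_n=\varnothing$ and $f_\theta=T_\theta-PT_\theta$. Let $b\ge1$ be a constant bounding every $|f_\theta|$, and enlarge $A_2$ so that $A_2\ge b^2$.

If $T_\theta$ and $T_{\theta'}$ lie in one supremum-norm ball of radius $u/8$, then $f_\theta$ lies between $f_{\theta'}-u/2$ and $f_{\theta'}+u/2$. By Condition C3 and the monotonicity of entropy, the class $\{f_\theta:\theta\in\Theta_n\}$ therefore obeys the bound in Condition C3′, with a larger constant. Step 2 then gives (4.3).

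In Step 3, the bound $\|f_\theta\|\le\sigma$ follows from Condition C2 when $r<2$ and $\delta<1$, and from $|f_\theta|\le b$ otherwise. If $\theta=\hat\theta_n\in C_\delta$, then

$$(\mathbb P_n-P)f_\theta=\mathbb P_nT_\theta-PT_\theta\ge4\mu-K_n-\eta_n>\mu.$$

Hence (4.4) holds, with its first term equal to zero. □
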